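# Leverage Score Sampling without Gaussian Noise: Sharp Efficiency Gains for Streaming Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling (LSS) keeps an observation of a streaming vector autoregression (VAR) when its $m$-dimensional regressor has a large Mahalanobis norm. For Gaussian noise, LSS is known to give a smaller asymptotic covariance than Bernoulli sampling in the Loewner order. We study noise that is a linear mixture of independent blocks of fixed size, each with $4+\delta$ moments and a density bounded below on some cube. Uniformly over stable VARs, the best worst-direction gain of a regressor-based sampler with fixed rate $q$ is of order $m^{-1/2}$, and a quadratic threshold rule attains it. We find the exact leading constant as $m\to\infty$ for $q\le1/2$, and for all $q$ when third moments vanish. The main tool is an expansion of the information matrix of a threshold rule that holds in all directions at once. For identically distributed scalar shocks, it shows that LSS beats Bernoulli sampling at every fixed rate, in all VARs of large enough dimension, if and only if the shocks have zero skewness. With any skewness, a recentered LSS does so at every fixed rate below $1/2$.

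## 1 INTRODUCTION

When a multivariate stream arrives faster than a model can be updated, one fits the model to a fraction of the time points. A rule for choosing those points is safest if it improves on random selection for every linear function of the parameters.

Xie, Wang, Bai, Ma and Zhong [19] established this property for LSS in Gaussian VARs. Their rule keeps time $t$ when the leverage score of the regressor exceeds $r^2$. Their Theorem 5.3 and Corollary 5.4 compute its advantage over Bernoulli sampling. Their Remark 1 anticipates that the advantage survives a moderate departure from normality when $r^2>m$. In this paper we extend the comparison to non-Gaussian noise, and we compare LSS with the best possible sampler.

**Challenges:** The Gaussian proof uses rotational symmetry, which makes all directions alike. Without symmetry, the gain in a typical direction is of order $m^{-1/2}$. This is already the size of the error in a Berry–Esseen bound, so a normal approximation cannot determine its sign. Moreover, skewness can produce a term of constant order in one direction, and this term must be separated from all the others.

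**Prior Work:** The closest results assume elliptical regressors. Xie, Bai and Ma [18] prove that LSS is then D-optimal. Glemser and Schwabe [5] do so for independent data and compute the resulting information matrix. For general distributions, the theory of bounded designs describes optimal samplers as threshold rules [4, 14], and Pronzato and Wang [12] learn such rules online from i.i.d. data. These results do not evaluate the worst-direction gain for non-elliptical regressors in growing dimension, and we know of no result that does.

Asymptotic normality of quadratic forms is classical [3, 7]. Our proofs borrow Tikhomirov's differential equation method [17], Götze's symmetrization [6], and the splitting of a law into a smooth part and a remainder, as used by Bally and Caramellino [1].

**Paper Contributions:** The following hold under the noise assumption of Section 2.2.

1. In every dimension and at every fixed rate, the optimal gain over Bernoulli sampling is of order $m^{-1/2}$. We find its exact asymptotic constant for rates at most $1/2$, and for all rates when third moments vanish (Theorem 4.1).
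2. We expand the information matrix of a quadratic threshold rule, uniformly over directions and VAR coefficients (Theorem 4.2).
3. For independent scalar shocks and large $m$, we prove a quantitative form of Remark 1 of [19]. We also show that skewness can make LSS fail, and we correct this by recentering at rates below $1/2$ (Corollaries 4.3 and 4.4).

As in Theorem 5.3 of [19], the results concern the limiting covariance as the stream length grows, with the population quantities in the sampling rule treated as known.

## 2 BACKGROUND

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the Loewner order. The standard normal density and upper tail are $\varphi$ and $\bar F$, and $\tau_q$ solves $\bar F(\tau_q)=q$. Positive constants $c,C$ may change from line to line. They depend only on the parameters of Assumption (N) below.

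### 2.2 Vector Autoregressive Model

Let $y_t\in\mathbb R^K$ be the stationary solution of
$$y_t=\sum_{i=1}^p\Phi_iy_{t-i}+e_t .$$
The $e_t$ are i.i.d. with mean zero and nonsingular covariance $\Psi$. The model is stable, meaning that $\det(I-\sum_i\Phi_ix^i)\neq0$ for complex $|x|\le1$. Put
$$m=Kp,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad \Gamma=\mathbb E[x_tx_t'],\qquad z=\Gamma^{-1/2}x_t .$$

**Assumption (N).** Fix $d\ge1$, $\delta\in(0,1]$, $\alpha\in(0,1)$ and $M<\infty$. We have $e_t=\Pi(\xi_{t,1}',\dots,\xi_{t,K/d}')'$ with $\Pi$ invertible. The shocks $\xi_{t,i}\in\mathbb R^d$ are independent and centered with covariance $I_d$, and:

- (N1) $\mathbb E|\xi_{t,i}|^{4+\delta}\le M$.
- (N2) The law of $\xi_{t,i}$ is at least $\alpha$ times Lebesgue measure on some axis-parallel cube of side $\alpha$.

Taking $d=K$ allows arbitrary dependence among a fixed number of series. Taking $d=1$ gives the independent-shock model of structural VAR analysis [8], with any number of series. The latter includes all Gaussian VARs. None of our constants depends on $\Pi$, on the $\Phi_i$, or on the distance to a unit root.

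Listing the past shocks as $\varepsilon_1,\varepsilon_2,\dots$, the moving average representation reads
$$z=\sum_jU_j\varepsilon_j,\qquad\sum_jU_jU_j'=I_m. \tag{1}$$

### 2.3 Samplers and Their Efficiency

A *sampler* is a measurable function $s:\mathbb R^m\to[0,1]$. It keeps time $t$ with probability $s(\Gamma^{-1/2}x_t)$, using independent randomization. Its *rate* is $q=\mathbb Es(z)$. Bernoulli sampling is $s\equiv q$, and LSS is $s=1_{\{|z|^2>r^2\}}$.

Let $\Gamma(s)=\mathbb E[s(z)x_tx_t']$ be nonsingular. By the ergodic theorem and the martingale central limit theorem, least squares on the kept points has asymptotic covariance $\Psi\otimes\Gamma(s)^{-1}$; see [18, 19]. Define the *gain matrix*, the *gain* and the *optimal gain* by
$$G(s)=\mathbb E[s(z)(zz'-I)],\qquad g(s)=\lambda_{\min}(G(s)),\qquad g^*(q)=\sup_{\mathbb Es=q}g(s).$$
Then
$$\Psi\otimes\Gamma(s)^{-1}\preceq\bigl(1+g(s)/q\bigr)^{-1}\,q^{-1}\Psi\otimes\Gamma^{-1},$$
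and the factor cannot be improved. Here $q^{-1}\Psi\otimes\Gamma^{-1}$ is the covariance under Bernoulli sampling. So $s$ strictly dominates Bernoulli sampling exactly when $g(s)>0$.

In this notation, Theorem 5.3 of [19] gives, for LSS with Gaussian noise,
$$g(s)=\Pr(\chi^2_{m+2}>r^2)-\Pr(\chi^2_m>r^2). \tag{2}$$

## 3 REWEIGHTED AND RECENTERED LEVERAGE SCORES

For a symmetric matrix $A$ and a vector $w$, let $X_A=z'Az-\operatorname{tr}A$ and
$$\sigma(A)^2=\mathbb EX_A^2,\quad b(A)=\mathbb E[X_Az],\quad V(A)=\mathbb E[X_Azz'],\quad D(w)=\mathbb E[(w'z)zz'].$$
For $A=I$, the vector $b$ is the skewness vector of Móri, Rohatgi and Székely [11], and $V-2I$ is their kurtosis matrix. We consider the rules
$$s_{A,w,\tau}(z)=1_{\{X_A-2w'z>\tau\sigma(A)\}}. \tag{3}$$
Like LSS, each requires one quadratic function to be evaluated per time point.

LSS is $s_{I,0,\tau}$, with $r^2=m+\tau\sigma(I)$. *Recentered LSS* is $s_{I,w,\tau}$ with $w=\tau b(I)/\sigma(I)$. It thresholds $|z-w|$ instead of $|z|$. Off-center ellipsoids also occur in D-optimal designs with an intercept [5], with a different choice of center.

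The optimal gain is described by the set $\mathcal A=\{A\succeq0:\operatorname{tr}A=1\}$ and the quantities
$$v=\min_{A\in\mathcal A}\sigma(A),\qquad J_q(X)=\min_{h\in\mathbb R}\{qh+\mathbb E(X-h)_+\}.$$
The number $v$ solves a convex program involving only moments of order at most four. The functional $J_q$ is $q$ times the conditional value at risk [13].

## 4 THEORETICAL JUSTIFICATION OF THE SAMPLING RULES

All proofs are in the Supplementary Material. The first theorem identifies the best that any sampler can do.

**Theorem 4.1.** *Let $q\in(0,1)$.*

*(a) Suppose only that no nonzero polynomial of degree at most two vanishes almost surely at $e_t$. Then*
$$g^*(q)=\min_{A\in\mathcal A}J_q(X_A)>0 .$$
*For a minimizing pair $(A,h)$, the optimal gain is attained by a sampler equal to $1$ on $\{X_A>h\}$ and $0$ on $\{X_A<h\}$. For Gaussian noise, LSS is optimal and $g^*(q)$ equals (2).*

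*(b) Under (N), for every $m$ we have $cm^{-1/2}\le v\le Cm^{-1/2}$ and*
$$c\min(q,1-q)\,m^{-1/2}\le g^*(q)\le Cm^{-1/2}.$$

*(c) Under (N), suppose that $q\le1/2$ or that all third moments of the shocks vanish. Then, as $m\to\infty$ with $q$ fixed,*
$$g^*(q)=(1+o(1))\,\varphi(\tau_q)\,v, \tag{4}$$
*uniformly over all stable VARs satisfying (N) with the given parameters.*

Part (a) is the usual duality for bounded designs [4, 14], applied to our criterion. Parts (b) and (c) are new. For Gaussian noise $v=\sqrt{2/m}$, and (4) is the asymptotic form of (2).

The next theorem replaces (2) for a given threshold rule. Put $\eta=\delta/8$.

**Theorem 4.2.** *Assume (N). Let $A$ be symmetric with $\|A\|\le1$ and $n=\|A\|_F^2\ge2$. Let $|w|\le\log n$ and $\tau\in\mathbb R$. Write $s=s_{A,w,\tau}$, and write $\sigma,b,V$ for $\sigma(A),b(A),V(A)$. Then*
$$|\mathbb Es-\bar F(\tau)|\le Cn^{-\eta},$$
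*and*
$$G(s)=\varphi(\tau)\left[\frac{V-2D(w)}{\sigma}+\tau\,\frac{bb'+2D(Ab)}{\sigma^2}\right]+\mathcal R, \tag{5}$$
*where, for every unit vector $u$,*
$$|u'\mathcal Ru|\le Cn^{-\eta}\left(n^{-1/2}+\frac{(u'b)^2}{n}\right).$$

The term $bb'/\sigma^2$ can be of constant order, and it enters with the sign of $\tau$. This explains the role of the condition $r^2>m$. The term $D(Ab)/\sigma^2$ can be as large as $V/\sigma$ and can have either sign. Recentering cancels it.

Now let $d=1$, and define
$$\gamma=\max_i|\mathbb E\xi_{t,i}^3|,\qquad\kappa_-=\min\{2,\min_i\operatorname{Var}\xi_{t,i}^2\},\qquad\kappa_+=\max\{2,\max_i\operatorname{Var}\xi_{t,i}^2\}.$$
Assumption (N) gives $c\le\kappa_-\le\kappa_+\le C$.

**Corollary 4.3.** *Assume (N) with $d=1$. Let $m\ge C$, $|\tau|\le\sqrt{\eta\log m}$ and $\sigma=\sigma(I)$.*

*(a) If $\gamma=0$, then LSS satisfies*
$$g\ge\frac{\varphi(\tau)}{\sigma}\bigl(\kappa_--Cm^{-\eta/2}\bigr)>0 .$$

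*(b) If $\tau\ge m^{-\eta/4}$, then recentered LSS satisfies the same bound, for any $\gamma$.*

*(c) If $\tau\ge m^{-\eta/4}$, then LSS satisfies*
$$g\ge\frac{\varphi(\tau)}{\sigma}\bigl(\kappa_--2\tau\gamma^2\kappa_-^{-1/2}-Cm^{-\eta/2}\bigr).$$

*For fixed $\tau$, the rules in (a) and (b) achieve at least a fraction $\kappa_-/\kappa_+-o(1)$ of the optimal gain at their own rate.*

**Corollary 4.4.** *Fix a standardized scalar law satisfying (N1) and (N2), and consider the stable VARs whose shocks all have this law. The following are equivalent.*

1. *The law has zero skewness.*
2. *For each $\tau\in\mathbb R$, LSS strictly dominates Bernoulli sampling in all such VARs of sufficiently large dimension.*
3. *The same holds for each $\tau>0$.*

**Remark 1.** Corollary 4.3(c) makes the "moderate departure from normality" of [19] explicit. For fixed $\tau>0$ and large $m$, it suffices that $2\tau\gamma^2<\kappa_-^{3/2}$. The shocks need not be close to Gaussian in any other respect. Since Theorem 4.2 is uniform in $\tau$, fixing a rate $q$ amounts to letting $\tau\to\tau_q$.

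## 5 EXAMPLES

These examples show why the restrictions above are needed. In the first two, $p=1$ and $\Pi=I$. The shocks have a common scalar law satisfying (N), with third moment $\gamma\ne0$ and $\vartheta=\operatorname{Var}\xi^2$.

For $d=1$ and $A=I$, write $\gamma_j=\mathbb E\varepsilon_j^3$ and $\vartheta_j=\operatorname{Var}\varepsilon_j^2$. Then (1) gives
$$b=\sum_j\gamma_j|U_j|^2U_j,\quad D(w)=\sum_j\gamma_j(w'U_j)U_jU_j',\quad V=\sum_j\{2+(\vartheta_j-2)|U_j|^2\}U_jU_j'. \tag{6}$$

### 5.1 Skewed Shocks at Rates above One Half

Let $\Phi_1=0$ and $u=(1,\dots,1)'/\sqrt m$. Then $(u'b)^2=\gamma^2m$ and $\sigma^2=\vartheta m$. By (5), LSS has
$$u'Gu\to\tau\varphi(\tau)\gamma^2/\vartheta,$$
which is negative for $\tau<0$.

Formula (4) also fails here for every $q>1/2$. We have $\sigma(A)^2=\vartheta\sum_iA_{ii}^2+2\sum_{i\ne j}A_{ij}^2$, so $v=\sqrt{\vartheta/m}$. Take $A=(I+k\sqrt m\,uu')/(m+k\sqrt m)$ with $k>0$. Then $\sqrt mX_A$ is bounded in $L^2$ and converges in law to $\sqrt\vartheta Z_1+k(Z_2^2-1)$, where $Z_1,Z_2$ are standard normals with correlation $\gamma/\sqrt\vartheta$. Hence
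$$\limsup_m\sqrt m\,g^*(q)\le q\tau_q\sqrt\vartheta+\mathbb E\bigl(\sqrt\vartheta(Z_1-\tau_q)+k(Z_2^2-1)\bigr)_+ .$$
At $k=0$ the right side equals $\sqrt\vartheta\,\varphi(\tau_q)$. Its derivative there is $\tau_q\varphi(\tau_q)\gamma^2/\vartheta<0$.

### 5.2 Skewed Shocks at Small Rates

Let $\iota_i$ be the coordinate vectors, and put
$$\bar\iota=(m-3)^{-1/2}\sum_{i\ge4}\iota_i,\qquad\nu=\frac{\iota_1+\iota_2}2+\frac{\bar\iota}{\sqrt2},\qquad\Phi_1=\nu\iota_3'.$$
Then $y_t=e_t+\nu e_{t-1,3}$ and $\Gamma^{-1}=I-\nu\nu'/2$. The nonzero columns in (1) are $U_i=\Gamma^{-1/2}\iota_i$ and $U_0=\nu/\sqrt2$.

Take $u=(\iota_1-\iota_2)/\sqrt2$. It is orthogonal to all columns except $U_1$ and $U_2$, and $|U_1|^2=|U_2|^2=7/8$. From (6),
$$b=\gamma\sqrt m\,\Gamma^{-1/2}\bar\iota+O(1),\qquad u'b=0,\qquad\sigma^2=\vartheta m+O(1),$$
$$u'Vu=\frac{2+7\vartheta}8,\qquad u'D(b)u=-\frac{\gamma^2\sqrt m}{4\sqrt2}+O(1).$$
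Therefore LSS satisfies
$$\sigma\,u'Gu\to\varphi(\tau)\left[\frac{2+7\vartheta}{8}-\frac{\tau\gamma^2}{2\sqrt{2\vartheta}}\right].$$
This is negative for every sufficiently large fixed $\tau$, although $r^2>m$.

### 5.3 Dependent Components

Let $K=d=13$ and $e_t=(\sqrt{1+\epsilon/2}\,Z_1,\sqrt{1-\epsilon/2}\,Z_2,\dots,\sqrt{1-\epsilon/2}\,Z_{13})'$. Here the $Z_i$ are standard normal, $\epsilon$ is a random sign, and all are independent. Let every $\Phi_i$ be zero. Third moments vanish, and the first diagonal entry of $V(I)$ is $11/4-12/4<0$.

By (5), LSS loses in that direction for each fixed $\tau$ once $p$ is large. The reweighted rule of Theorem 4.1 still wins.

### 5.4 Fixed Dimension and Vanishing Rate

Let $K=2$ and $p=1$. Let the coordinates of $e_t$ be independent standardized truncated normals with support $[-L,L]$. Put $\nu_\pm=(1,\pm1)'/\sqrt2$ and $\Phi_1=\nu_+\nu_-'$. In the basis $\nu_\pm$, the vector $z$ has the law of
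$$\bigl((\nu_+'e_t+\nu_-'e_{t-1})/\sqrt2,\ \nu_-'e_t\bigr).$$
Checking the vertices of $[-L,L]^4$ shows that $|z|$ is maximal only at $(\pm2L,0)$. Thus $\mathbb E[z_2^2\mid|z|>r]\to0$ as $r\uparrow2L$.

In this direction, the variance ratio of LSS to Bernoulli sampling tends to infinity. So $r^2>m$ alone is insufficient even for noise arbitrarily close to Gaussian in total variation.

## 6 CONCLUSION

Under (N), a quadratic threshold rule strictly improves on Bernoulli sampling in every stable VAR, and (4) gives the sharp size of the improvement in the stated range of rates. For independent scalar shocks in large dimension, LSS or its recentered version achieves a constant fraction of this gain at each fixed rate below $1/2$. We have not determined the optimal constant for skewed noise at rates above $1/2$. Nor have we studied the cost of estimating the rule when $m$ grows with the stream length.

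## SUPPLEMENTARY MATERIAL

### A.1 Reduction and Moment Bounds

In Sections A.1–A.4 we assume (N) and put $a=\delta/2\le1/2$.

We may take the sum (1) to be finite. Indeed, its partial sums, standardized to have identity covariance, converge to $z$ in $L^{4+\delta}$. Moment bounds therefore pass to the limit. The bounds of Theorem 4.2 pass to the limit when $\tau\sigma$ is not an atom of the score, and then extend to all $\tau$ by right continuity.

So let $z=U\varepsilon$ with $UU'=I$. Given $A$, $w$ and a unit vector $\bar u\in\mathbb R^m$, put
$$H=U'AU,\qquad\ell=-U'w,\qquad u=U'\bar u .$$
These have the same norms as $A$, $w$ and $\bar u$. Subscripts denote blocks of size $d$, and $H^\circ$ is $H$ with its diagonal blocks removed, so $\|H^\circ\|\le2\|H\|$. Define
$$S_j=u_j'\varepsilon_j,\qquad S=\sum_jS_j=\bar u'z,\qquad\zeta_j=\varepsilon_j'H_{jj}\varepsilon_j-\operatorname{tr}H_{jj},$$
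$$f_j=\mathbb E[\zeta_j\varepsilon_j],\qquad\rho_j=\mathbb E[S_j^2\varepsilon_j],\qquad k_j=\mathbb E[S_j^2\zeta_j].$$
By independence,
$$b=Uf,\qquad\bar u'V\bar u=\sum_jk_j+2u'H^\circ u,\qquad\bar u'D(w)\bar u=\rho'U'w. \tag{7}$$
Also $|\rho_j|\le C|u_j|^2$, $|k_j|\le C|u_j|^2\|H_{jj}\|_F$ and $|f_j|\le C\|H_{jj}\|_F$.

**Lemma A.1.** *For any matrix $B$, we have $\|\,|B\varepsilon|\,\|_{L^{4+\delta}}\le C\|B\|_F$. For any symmetric $H$,*
$$c\|H\|_F\le\|\varepsilon'H\varepsilon-\operatorname{tr}H\|_{L^2}\le\|\varepsilon'H\varepsilon-\operatorname{tr}H\|_{L^{2+a}}\le C\|H\|_F .$$
*Moreover,*
$$\mathbb E|X_A|\ge c\sigma(A),\qquad\|V(A)\|\le C\|A\|,\qquad\|D(w)\|\le C|w|,\qquad|b(A)|\le\sigma(A).$$

*Proof.* For martingale differences $d_j$ and $k\ge2$, Burkholder's inequality [2] gives $\|\sum d_j\|_{L^k}^2\le C_k\sum\|d_j\|_{L^k}^2$. Applying it to each row of $B\varepsilon$ proves the first bound. Applying it to $d_j=\zeta_j+2\varepsilon_j'\sum_{i<j}H_{ji}\varepsilon_i$ proves the upper bound for the quadratic form.

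The variance of the form is $\sum_j\mathbb E\zeta_j^2+2\|H^\circ\|_F^2$. Let $x$ be the center of the cube in (N2), and let $Y$ be uniform on the centered cube. Then
$$\mathbb E\zeta_j^2\ge c\operatorname{Var}\bigl((x+Y)'H_{jj}(x+Y)\bigr)\ge c\operatorname{Var}(Y'H_{jj}Y)\ge c\|H_{jj}\|_F^2 .$$
The middle step holds because even and odd functions of $Y$ are uncorrelated.

The bound on $\mathbb E|X_A|$ follows by interpolating $L^2$ between $L^1$ and $L^{2+a}$. The bounds on $V$ and $D$ follow from (7), and the last bound is Bessel's inequality. ∎

### A.2 Low Frequencies

Assume now that $\|H\|\le1$ and $\|H\|_F^2=n\ge2$. Let
$$Q=\varepsilon'H\varepsilon-\operatorname{tr}H+2\ell'\varepsilon,\qquad W=e^{i\theta Q},\qquad\psi=\mathbb EW,$$
$$\beta=u'f,\qquad\Theta_1=\sum_jk_j+2u'H^\circ u+2\rho'\ell,\qquad\Theta_2=\beta^2+2\rho'Hf,\qquad\Lambda=n^{-1/2}+\beta^2/n .$$
By (7), the bracket in (5), evaluated at $\bar u$, equals $\Theta_1/\sigma+\tau\Theta_2/\sigma^2$.

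Put $R=1+|\ell|+|\theta|\sqrt n$. We write $\tilde O(x)$ for a quantity bounded by $CR^Cx$. In particular, $\theta=\tilde O(n^{-1/2})$.

**Lemma A.2.** *We have $\psi=e^{-\sigma^2\theta^2/2}+\tilde O(n^{-a/2})$ and*
$$\mathbb E[(S^2-1)W]=(i\theta\Theta_1-\theta^2\Theta_2)e^{-\sigma^2\theta^2/2}+\tilde O(n^{-a/2}\Lambda).$$

*Proof.* Let
$$L=H^\circ\varepsilon+\ell,\qquad\Delta_j=\zeta_j+2\varepsilon_j'L_j,\qquad W_j=e^{i\theta(Q-\Delta_j)}.$$
Neither $L_j$ nor $W_j$ depends on $\varepsilon_j$. Write $\mathbb E_j$ for integration over $\varepsilon_j$ alone, so that $\mathbb E_j\Delta_j=0$.

Put $\omega_j^2=\sum_i\|H_{ji}\|_F^2+|\ell_j|^2$. Then $\omega_j^2\le d+|\ell|^2$ and $\sum_j\omega_j^2=n+|\ell|^2$. By Cauchy–Schwarz, $\sum_j|u_j|\omega_j^k=\tilde O(\sqrt n)$ for $1\le k\le3$. Lemma A.1 gives
$$\|\,|L_j|\,\|_{L^4}+\|\zeta_j\|_{L^{2+a}}+\|\Delta_j\|_{L^{2+a}}\le C\omega_j .$$
We use $|e^{ix}-1|\le2|x|^k$ and $|e^{ix}-1-ix|\le2|x|^{1+k}$ for $0\le k\le1$.

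*Step 1: the function $\psi$.* Removing $\ell$ changes $\psi$ by at most $2|\theta||\ell|$, so take $\ell=0$ in this step. Then $Q=\sum_j(\zeta_j+\varepsilon_j'L_j)$. Put
$$T_j=\mathbb E_j[(\zeta_j+\varepsilon_j'L_j)\Delta_j]=\mathbb E\zeta_j^2+3f_j'L_j+2|L_j|^2 .$$
Expanding $e^{i\theta\Delta_j}$ in the $j$th term of $\psi'=i\mathbb E[QW]$ gives
$$\psi'=-\theta\sum_j\mathbb E[T_jW_j]+O(|\theta|^{1+a}n).$$
Since $\|T_j\|_{L^2}\le C\omega_j^2$, replacing $W_j$ by $W$ costs the same order.

The sum $\sum_jT_j$ has mean $\sigma^2$. Its standard deviation is at most $C(|H^\circ f|+\|(H^\circ)^2\|_F)\le C\sqrt n$. Hence
$$|\psi'+\sigma^2\theta\psi|\le C(|\theta|^{1+a}n+|\theta|\sqrt n).$$
Integrating from $\psi(0)=1$ proves the first claim.

*Step 2: replacing $S_j$ by a function of $L_j$.* Let $\mu_j=\mathbb E_j[S_je^{i\theta\Delta_j}]$. Then
$$|\mu_j|\le C|\theta||u_j|(\omega_j+|L_j|),\qquad|1-\mathbb E_je^{i\theta\Delta_j}|\le C\theta^2(\omega_j+|L_j|)^2 .$$
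If $X$ does not depend on $\varepsilon_j$, then
$$\mathbb E[(S_j-\mu_j)XW]=\mathbb E\bigl[\mu_jXW_j(1-\mathbb E_je^{i\theta\Delta_j})\bigr].$$
By Hölder's inequality,
$$|\mathbb E[(S_j-\mu_j)XW]|\le C|\theta|^3|u_j|\omega_j^3\|X\|_{L^4}. \tag{8}$$
If the $L^4$ norms are bounded, these errors sum over $j$ to $\tilde O(1/n)$.

Let $Y=u'H^\circ\varepsilon$. We claim that there is a constant $\mu$ with
$$\Bigl\|\sum_j\mu_j-\mu-2i\theta Y\Bigr\|_{L^{4/3}}=\tilde O(1/n),\qquad\mu=i\theta\beta+\tilde O(n^{-1/4-a/2}). \tag{9}$$
Expanding $e^{2i\theta\varepsilon_j'L_j}$ to second order gives
$$\mu_j=\mu_{j0}+2i\theta\mu_{j1}'L_j-2\theta^2L_j'\mu_{j2}L_j+O(|\theta|^3|u_j||L_j|^3).$$
Here $\mu_{j0},\mu_{j1},\mu_{j2}$ are the expectations of $S_je^{i\theta\zeta_j}$ multiplied by $1$, $\varepsilon_j$ and $\varepsilon_j\varepsilon_j'$. We sum the four terms over $j$.

- By (N1), $|\mu_{j0}-i\theta u_j'f_j|\le C|u_j|(|\theta|\omega_j)^{3/2+a}$. So the constant terms sum to $i\theta\beta+\tilde O(n^{-1/4-a/2})$.
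- We have $|\mu_{j1}-u_j|\le C|\theta||u_j|\omega_j$. So the linear terms sum to $2i\theta Y$, plus a constant that is $\tilde O(n^{-1/2})$, plus a variable with $L^2$ norm $\tilde O(1/n)$.
- The block diagonal matrix $B=\operatorname{diag}(\mu_{j2})$ has $\|\mu_{j2}\|_F\le C|u_j|$, so $\|B\|_F\le C$. Thus $L'BL$ has mean $\tilde O(\sqrt n)$. Its standard deviation is $\tilde O(1)$, by Lemma A.1 applied to real and imaginary parts. So the quadratic terms sum to a constant that is $\tilde O(n^{-1/2})$, plus a variable with $L^2$ norm $\tilde O(1/n)$.
- The remainders sum to a variable with $L^{4/3}$ norm $\tilde O(1/n)$.

Since $a\le1/2$, this proves (9).

*Step 3: products of linear forms.* Taking $X=1$ in (8) and using (9),
$$\mathbb E[SW]=\mu\psi+\tilde O(n^{-1/2})=i\theta(u'f)\psi+\tilde O(n^{-1/4}). \tag{10}$$
The argument applies to every unit vector $u$, whether or not it lies in the range of $U'$.

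Let $Z=\sum_jZ_j$, where $Z_j=\tilde u_j'\varepsilon_j$ and $|\tilde u|\le2$. We have
$$|\mathbb E[\mu_jZ_jW]|=\bigl|\mathbb E[\mu_jW_j\,\mathbb E_j(Z_je^{i\theta\Delta_j})]\bigr|\le C\theta^2|u_j||\tilde u_j|\omega_j^2,$$
which sums to $\tilde O(1/n)$. Apply (8) with $X=Z-Z_j$, and then (9). This gives
$$\mathbb E[SZW]=\sum_j\mathbb E[S_jZ_jW]+\mu\,\mathbb E[ZW]+2i\theta\,\mathbb E[YZW]+\tilde O(1/n). \tag{11}$$
Replacing $W$ by $W_j$ and back shows that $\mathbb E[S_jZ_jW]=u_j'\tilde u_j\,\psi+\tilde O(|u_j||\tilde u_j|n^{-1/2})$. So (11) with $Z=Y$ yields
$$\mathbb E[SYW]=(u'H^\circ u)\psi+\tilde O(|\mu|+n^{-1/2}).$$
Insert this and (10) into (11) with $Z=S$:
$$\mathbb E[(S^2-1)W]=\sum_j\mathbb E[(S_j^2-|u_j|^2)W]+(\mu^2+2i\theta u'H^\circ u)\psi+\tilde O(|\mu|n^{-1/2}+n^{-1}). \tag{12}$$

*Step 4: the diagonal sum.* We have $\mathbb E_j[(S_j^2-|u_j|^2)\Delta_j]=k_j+2\rho_j'L_j$. Expand $e^{i\theta\Delta_j}$ to first order; the remainder is at most $C|u_j|^2(|\theta|\omega_j)^{1+a}$. Then replace $W_j$ by $W$, at total cost $\tilde O(1/n)$. The sum in (12) becomes
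$$i\theta\Bigl(\sum_jk_j+2\rho'\ell\Bigr)\psi+2i\theta\,\mathbb E[(\rho'H^\circ\varepsilon)W]+\tilde O(n^{-(1+a)/2}).$$
Now $|H^\circ\rho|\le C$ and $\rho'H^\circ f=\rho'Hf+O(1)$. By (10), the middle term equals $-2\theta^2(\rho'Hf)\psi+\tilde O(n^{-3/4})$.

Finally, $|\beta|n^{-3/4}\le\Lambda$. So (9) gives
$$\mu^2=-\theta^2\beta^2+\tilde O(n^{-a/2}\Lambda),\qquad|\mu|n^{-1/2}=\tilde O(n^{-a/2}\Lambda).$$
Therefore
$$\mathbb E[(S^2-1)W]=(i\theta\Theta_1-\theta^2\Theta_2)\psi+\tilde O(n^{-a/2}\Lambda).$$
The coefficient of $\psi$ is $\tilde O(\Lambda)$, so Step 1 completes the proof. ∎

### A.3 High Frequencies

**Lemma A.3.** *On an extension of the probability space there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le3e^{-cn}$ such that, for each integer $k\ge1$, all $n\ge C_k$ and all $\theta\ne0$,*
$$|\mathbb E[1_{\mathcal G}W]|+|\mathbb E[1_{\mathcal G}S^2W]|\le C_k(|\theta|\sqrt n)^{-k}.$$

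*Proof.* Let $\chi_j,\tilde\chi_j$ be i.i.d. with a fixed symmetric smooth density supported in $[-\alpha/4,\alpha/4]^d$. Their sum has a bounded density supported in a cube of side $\alpha$. By (N2), we can write
$$\varepsilon_j=\varepsilon_j^0+1_{\{I_j\ne0\}}(\chi_j+\tilde\chi_j).$$
The pairs $(I_j,\varepsilon_j^0)$ are independent of each other and of the $\chi$'s. The color $I_j\in\{0,1,2,3\}$ takes each nonzero value with probability $\alpha'=\alpha'(\alpha,d)>0$.

Let $H^{(i)}$ be the principal submatrix of $H$ on the blocks of color $i$. Define
$$\mathcal G=\{\|H^{(i)}\|_F^2\ge\alpha'^2n/2\ \text{ for }i=1,2,3\}.$$
We have $\mathbb E\|H^{(i)}\|_F^2\ge\alpha'^2n$. Changing $I_j$ changes $\|H^{(i)}\|_F^2$ by at most $2\sum_l\|H_{jl}\|_F^2$, and the squares of these bounds sum to at most $4dn$. McDiarmid's inequality [10] bounds a lower deviation of size $x$ by $\exp(-2x^2/(4dn))$. This gives the bound on $\Pr(\mathcal G^c)$.

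Fix a color $i\ne0$, and let $\chi,\tilde\chi$ collect the corresponding $\chi_j,\tilde\chi_j$. Condition on all other variables, including the colors, and suppose that $\mathcal G$ holds. With $B=H^{(i)}$,
$$Q=2\chi'B\tilde\chi+F(\chi)+\tilde F(\tilde\chi)$$
for some real functions $F,\tilde F$.

The characteristic function of $\chi_j$ decays faster than any power. Its modulus is below $1$ away from the origin and at most $1-c|x|^2$ near it. It is therefore bounded by $(1+c_k|x|^2)^{-k-1}$ for a small $c_k>0$. Since $\prod_j(1+c_k|x_j|^2)\ge1+c_k|x|^2$, the characteristic function $\Upsilon$ of $\chi$ obeys the same bound.

Let $\tilde\chi^*$ be an independent copy of $\tilde\chi$. Cauchy–Schwarz in $\chi$ gives, conditionally,
$$|\mathbb EW|^2\le\mathbb E\bigl|\Upsilon(2\theta B(\tilde\chi-\tilde\chi^*))\bigr|\le\mathbb E\bigl(1+4c_k\theta^2|B(\tilde\chi-\tilde\chi^*)|^2\bigr)^{-k-1}.$$
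Let $T$ be Gamma$(k+1,1)$ and let $Z$ be an independent standard normal vector. Then $(1+c_k|x|^2)^{-k-1}=\mathbb E\exp(i\sqrt{2c_kT}\,Z'x)$. Substituting this and integrating over $\tilde\chi,\tilde\chi^*$ first, we obtain
$$|\mathbb EW|^2\le\mathbb E\bigl|\Upsilon(2\theta\sqrt{2c_kT}\,BZ)\bigr|^2\le C_k\theta^{-2k}\,\mathbb ET^{-k}\,\mathbb E|BZ|^{-2k}.$$
Here $\mathbb ET^{-k}<\infty$. The eigenvalues $\lambda_l$ of $B^2$ lie in $[0,1]$, so for $x>0$,
$$\mathbb Ee^{-x|BZ|^2}=\prod_l(1+2x\lambda_l)^{-1/2}\le(1+2x)^{-\|B\|_F^2/2}.$$
Integrating against $x^{k-1}dx$ gives $\mathbb E|BZ|^{-2k}\le C_kn^{-k}$ for $n\ge C_k$. Thus the conditional expectation of $W$ is at most $C_k(|\theta|\sqrt n)^{-k}$ in modulus. This proves the bound for $\mathbb E[1_{\mathcal G}W]$.

For the other term, write $S=\sum_{i=0}^3S^{(i)}$, where $S^{(i)}=\sum_{I_j=i}u_j'(\chi_j+\tilde\chi_j)$ for $i\ne0$. These three sums have bounded $L^2$ norms, and hence so does $S^{(0)}$. Each product $S^{(i)}S^{(i')}$ is free of the $\chi$'s of at least one nonzero color. Apply the conditional bound with that color and sum over $i,i'$. ∎

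### A.4 Proof of Theorem 4.2

We may assume that $n$ is large, since bounded $n$ is covered by enlarging $C$. Define the signed measure
$$\nu(\cdot)=\mathbb E\bigl[(S^2-\mathbb E[S^2\mid\mathcal G])1_{\{Q\in\cdot\}}\mid\mathcal G\bigr].$$
It has total mass zero. Since $\mathbb ES^4\le C$, its values and its Fourier transform differ by $O(e^{-cn})$ from those of $\mathbb E[(S^2-1)1_{\{Q\in\cdot\}}]$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\nu_0$ have density $-\Theta_1\varphi_\sigma'+\Theta_2\varphi_\sigma''$. Then
$$\hat\nu_0(\theta)=(i\theta\Theta_1-\theta^2\Theta_2)e^{-\sigma^2\theta^2/2},\qquad\nu_0(\tau\sigma,\infty)=\varphi(\tau)\Bigl(\frac{\Theta_1}\sigma+\frac{\tau\Theta_2}{\sigma^2}\Bigr).$$
Both transforms are integrable, by Lemma A.3. Fourier inversion [15] gives
$$\sup_x|(\nu-\nu_0)(x,\infty)|\le\frac1{2\pi}\int\frac{|\hat\nu(\theta)-\hat\nu_0(\theta)|}{|\theta|}\,d\theta .$$
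Choose $\epsilon>0$ so small that the factor $R^C$ in Lemma A.2 is $O(n^{a/8})$ for $|\theta|\le n^{\epsilon-1/2}$. This is possible because $|\ell|\le\log n$. Split the integral into three ranges.

- For $|\theta|\le n^{-2}$, both transforms are $O(|\theta|\sqrt n)$. The contribution is $O(n^{-3/2})$.
- For $n^{-2}<|\theta|\le n^{\epsilon-1/2}$, Lemma A.2 gives a contribution $O(n^{-3a/8}\Lambda\log n)$.
- For $|\theta|>n^{\epsilon-1/2}$, apply Lemma A.3 with $k\ge1/\epsilon$ to $\hat\nu$, and use $\sigma^2\ge cn$ for $\hat\nu_0$. The contribution is $O(1/n)$.

The total is $O(n^{-a/4}\Lambda)$. Since $a/4=\eta$ and $\beta=\bar u'b$, this proves (5).

The same three ranges apply to $\Pr(Q\in\cdot\mid\mathcal G)$ and $N(0,\sigma^2)$, using the first claim of Lemma A.2. This proves the bound on the rate. ∎

### A.5 Proof of Theorem 4.1

**(a)** For a sampler of rate $q$ and an integrable function $X$ of $z$,
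$$\mathbb E[sX]\le qh+\mathbb E(X-h)_+ .$$
Equality holds exactly when $s=1$ on $\{X>h\}$ and $s=0$ on $\{X<h\}$. It is attainable when $h$ is an upper $q$-quantile, as in the Neyman–Pearson lemma [9]. Thus $J_q(X)=\max_{\mathbb Es=q}\mathbb E[sX]$.

Next, $g(s)=\min_{A\in\mathcal A}\mathbb E[sX_A]$. The samplers of rate $q$ form a convex weak-* compact set, and $\mathcal A$ is convex and compact. The map $(s,A)\mapsto\mathbb E[sX_A]$ is bilinear and continuous. By the minimax theorem [16], the maximum and minimum are attained and may be exchanged. This gives the formula for $g^*$. For an optimal $s$ and a minimizing $(A,h)$, equality holds in the display above, so $s$ has the stated form.

For centered $X$, the function $q\mapsto J_q(X)$ is concave and vanishes at $0$ and $1$. At $q=\Pr(X>0)$ it equals $\mathbb EX_+$. Hence
$$J_q(X)\ge\tfrac12\min(q,1-q)\,\mathbb E|X|. \tag{13}$$
It remains to exclude $X_A=0$ almost surely. Given the noise before time $t-p$, the vector $x_t$ is an invertible affine function of $(e_{t-1},\dots,e_{t-p})$. So $X_A=0$ would give a nonzero quadratic polynomial vanishing on the $p$-fold product of the support of $e_t$. Applying the hypothesis to one argument at a time shows that such a polynomial vanishes identically, a contradiction.

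For Gaussian noise, $J_q(X_A)$ is convex in $A$ and invariant under orthogonal conjugation. It is therefore minimized at $A=I/m$, which gives LSS and (2).

**(b)** Assumption (N2) implies the hypothesis of (a). On $\mathcal A$ we have $\|A\|_F\ge m^{-1/2}$, with equality at $I/m$. Lemma A.1 gives the bounds on $v$. Together with (13), it also gives
$$J_q(X_A)\ge c\min(q,1-q)\|A\|_F. \tag{14}$$
Finally, $g^*(q)\le\mathbb E|X_{I/m}|\le Cm^{-1/2}$.

**(c)** Consider any sequence of models with $m\to\infty$, and write $\tau=\tau_q$.

*A spectral decomposition.* Let $A\in\mathcal A$ satisfy $\|A\|_F=O(m^{-1/2})$. Choose integers $k\to\infty$ with $k^k\le m^{1/8}$, and consider the intervals
$$(m^{-3/4}k^i,\ m^{-3/4}k^{i+1}],\qquad0\le i<k .$$
One of them, say $(\lambda,k\lambda]$, carries at most a fraction $1/k$ of the sum of the squared eigenvalues of $A$. Write $A=A_0+A_1+A_2$, splitting the eigenvalues into $[0,\lambda]$, $(\lambda,k\lambda]$ and $(k\lambda,\infty)$. Then $m^{-3/4}\le\lambda\le m^{-5/8}$, and
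$$\|A_1\|_F=o(m^{-1/2}),\qquad\lambda\operatorname{tr}A_2\le\frac{\|A\|_F^2}k=o(1/m),\qquad1-\operatorname{tr}A_0\le\frac{\|A\|_F^2}\lambda=o(1). \tag{15}$$

Put $\sigma_0=\sigma(A_0)$ and $n=\|A_0\|_F^2/\lambda^2$. Then $\sigma_0\ge(1-o(1))v$, $\sigma_0=O(m^{-1/2})$ and $n^{-1/2}\le C\lambda\sqrt m\to0$. By Theorem 4.2 applied to $A_0/\lambda$, the variable $X_{A_0}/\sigma_0$ is asymptotically standard normal. It has unit variance, so it is uniformly integrable. With $s=1_{\{X_{A_0}>\tau\sigma_0\}}$, it follows that
$$J_q(X_{A_0})\le(\varphi(\tau)+o(1))\sigma_0,\qquad\mathbb E[sX_{A_0}]=(\varphi(\tau)+o(1))\sigma_0,\qquad\mathbb Es\to q. \tag{16}$$

*Upper bound.* Let $A$ attain $v$, so that $\|A\|_F=O(m^{-1/2})$. By Lemma A.1 and (15),
$$|\mathbb E[X_{A_0}X_{A_2}]|=|\operatorname{tr}(A_2V(A_0))|\le C\lambda\operatorname{tr}A_2=o(1/m).$$
Hence $\sigma_0^2\le\sigma(A_0+A_2)^2+o(1/m)=v^2+o(1/m)$. By (a) and (16),
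$$g^*(q)\le J_q(X_{A_0})/\operatorname{tr}A_0\le(1+o(1))\varphi(\tau)v .$$

*Lower bound.* First suppose that $q<1/2$ or that third moments vanish. Let $A$ minimize $J_q(X_A)$. By (14) and (b), $\|A\|_F=O(m^{-1/2})$, so the decomposition applies.

Use (5) for $A_0/\lambda$ with $w=0$. Either $b=0$, or $\tau>0$ and the term $\tau\varphi(\tau)(u'b)^2/\sigma^2$ exceeds the error $Cn^{-1-\eta}(u'b)^2$ for large $n$. All remaining terms are $O(n^{-1/2})$ by Lemma A.1. Thus $G(s)\succeq-Cn^{-1/2}I$, and by (15),
$$\mathbb E[sX_{A_2}]=\operatorname{tr}(A_2G(s))\ge-C\lambda\sqrt m\operatorname{tr}A_2=-o(m^{-1/2}).$$
Also $|\mathbb E[sX_{A_1}]|\le\sigma(A_1)=o(m^{-1/2})$. With (16), we get $\mathbb E[sX_A]\ge(1-o(1))\varphi(\tau)v$.

Mixing $s$ with the constant $0$ or $1$ makes its rate exactly $q$. This changes $\mathbb E[sX_A]$ by at most $|\mathbb Es-q|^{1/2}\sigma(A)=o(m^{-1/2})$. Therefore
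$$g^*(q)=J_q(X_A)\ge(1-o(1))\varphi(\tau)v .$$

For the remaining case $q=1/2$, concavity of $J_q$ in $q$ gives $g^*(1/2)\ge g^*(q')/(2(1-q'))$ for all $q'<1/2$. Let $m\to\infty$, and then let $q'\uparrow1/2$. ∎

### A.6 Proofs of Corollaries 4.3 and 4.4

Take $A=I$, so that $n=m$. Since $|U_j|\le1$, formula (6) gives
$$\kappa_-I\preceq V\preceq\kappa_+I,\qquad\kappa_-m\le\sigma^2=\operatorname{tr}V\le\kappa_+m,$$
$$\|D(b)\|\le\gamma|b|\le\gamma^2\sqrt m\le\gamma^2\sigma\kappa_-^{-1/2}.$$
In the stated range of $\tau$, we have $\varphi(\tau)\ge cm^{-\eta/2}$. So the error $Cm^{-1/2-\eta}$ in (5) is at most $Cm^{-\eta/2}\varphi(\tau)/\sigma$.

If $\gamma=0$, then $b=0$ and $D=0$, which proves (a).

If $\tau\ge m^{-\eta/4}$, then $\tau\varphi(\tau)\ge cm^{-3\eta/4}$. For $m\ge C$, the $bb'$ term therefore absorbs the error $Cm^{-1-\eta}(u'b)^2$. With $w=0$, the bound on $\|D(b)\|$ proves (c). With $w=\tau b/\sigma$, we have $|w|\le\tau\le\log m$, and the two $D$ terms in (5) cancel exactly. This proves (b).

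For fixed $\tau$, the rate $q$ of either rule tends to $\bar F(\tau)$. As in (16),
$$g^*(q)\le J_q(X_{I/m})\le(\varphi(\tau)+o(1))\,\sigma/m\le(\varphi(\tau)+o(1))\,\kappa_+/\sigma .$$
This proves the last claim of Corollary 4.3.

In Corollary 4.4, statement 1 implies statement 2 by Corollary 4.3(a), and statement 2 implies statement 3. If the skewness is nonzero, the example of Section 5.2 contradicts statement 3. ∎
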